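# Rigidity of discrete orthogonality in Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian inverse problem observed at finitely many points splits into independent one-dimensional problems when the singular functions of the forward operator are orthogonal on the design. We ask for which Sturm–Liouville bases this can be arranged by a free choice of design points and weights. For regular operators with smooth coefficients there is a dichotomy. Either the basis is, after Liouville's change of variables, one of four trigonometric bases, and $n$ points suffice for $n$ functions, or the number of additional points tends to infinity. The dichotomy persists if orthogonality is required only up to a superpolynomially small error, and in that form it is sharp. For a generic operator, exact orthogonality takes more than $n(n-1)/4$ points, about half the universal upper bound.

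## 1. Introduction

Gaussian priors for linear inverse problems are well understood in the white noise model, where the singular value decomposition makes the posterior a product measure; see [1], [2]. Gugushvili, van der Vaart and Yan [3] kept this structure in the discrete model
$$Y_i=Af(x_i)+\xi_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$
by assuming that the conjugate basis $\{\psi_k\}$ of $A$ is discretely orthogonal:
$$\frac1n\sum_{i=1}^n\psi_j(x_i)\psi_k(x_i)=\delta_{jk},\qquad j,k\le n-1. \tag{1.1}$$
Their prototype is the heat equation in a homogeneous rod. They note that the assumption is restrictive, but that other bases may become discretely orthogonal when the design points are moved [3, Remark 2.10].

How far can moving the points go? If the rod is not homogeneous, can the sensors be placed so that the problem decouples again? We allow arbitrary points, arbitrary weights and a bounded number of spare points, and we ask only for orthogonality, along a subsequence of sample sizes.

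The known positive examples come from Gauss quadrature and the discrete sine and cosine transforms [4]. In quantum chemistry, systems of $n$ functions orthonormal on $n$ points are called discrete variable representations [5]. For arbitrary functions, $n(n+1)/2$ weighted points always suffice; see [6] and the survey [7]. The closest converse results that we know assume that the basis is polynomial: Bochner's classification of polynomial Sturm–Liouville systems [8], and Posse's theorem that Gauss rules with equal weights characterise the Chebyshev measure (see [9]). Later statistical work [10, Chapter 8], [11, Appendix G] obtains contraction rates from interpolation conditions, and so bypasses the question.

We show that all this freedom yields only the trigonometric bases and their Liouville transforms. The conclusion resembles Ambarzumian's theorem [12], with a hypothesis on sampled eigenfunctions in place of eigenvalues. Counting equations does not prove it, because non-trigonometric operators can decouple on $n$ points for all $n$ up to any given bound. Our proof shows first that the limiting aliasing pattern is a rational function, next that the potential is a rational function of $e^{\mathrm ix}$, and finally that it is constant.

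Section 2 sets up the model. Section 3 states the results, and Section 4 gives examples that delimit them. The proofs are in Section 5, and three supporting lemmas are in Section 6.

### 1.1. Notation

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$. A quantity is $O(n^{-\infty})$ if it is $O(n^{-R})$ for every $R$. On $[0,\pi]$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(dx/\pi)$, and
$$\|F\|_*:=\|F\|_\infty+n^{-2}\|F''\|_\infty .$$
Functions on $\mathbb T=\mathbb R/2\pi\mathbb Z$ are also viewed as functions of $z=e^{\mathrm ix}$. Primes, and the words even and odd for functions, refer to the variable $x$. A rational function has degree $d$ if it is asymptotic to a nonzero multiple of $z^d$ at infinity.

## 2. Sequence model

### 2.1. Singular value decomposition

Let $A\varphi_k=a_k\psi_k$, with $a_k>0$, be the singular value decomposition of $A$.

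**Assumption 2.1.** The $\psi_k$ are the normalised eigenfunctions, in order of increasing eigenvalue $\lambda_k$, of
$$Lu=-(pu')'+p_0u\quad\text{on }[0,1].$$
Here $p,p_0\in C^\infty[0,1]$ are real and $p>0$. Each end carries either the Dirichlet condition $u=0$ or a Robin condition $u'=hu$, with its own $h\in\mathbb R$.

This covers the heat operator $A=e^{-TL}$ of a rod with conductivity $p$ and absorption $p_0$. It also covers the Volterra operator, the other example in [3].

Liouville's substitution $y\propto\int_0^xp^{-1/2}$, $u=p^{-1/4}v$, turns $L$ into a constant multiple of its *normal form*
$$-v''+qv\quad\text{on }[0,\pi],\qquad q\in C^\infty[0,\pi],$$
again with Dirichlet or Robin conditions.

**Definition 2.2.** The operator $L$ is *trigonometric* if, in its normal form, $q$ is constant and $h=0$ at every Robin end.

The eigenfunctions of such a normal form are
$$e_k(x)=\sqrt2\cos(\kappa_kx-\vartheta),\qquad \kappa_k=k-1+\tfrac12\#\{\text{Dirichlet ends}\}, \tag{2.1}$$
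except that $e_1=1$ if $\kappa_1=0$. Here $\vartheta=\pi/2$ if $0$ is a Dirichlet end, and $\vartheta=0$ otherwise. There are thus four trigonometric bases. For a general $L$, we let $\{e_k\}$ denote the one with the same Dirichlet ends.

### 2.2. Equivalent formulation

A *design* is a measure $\mu=\sum_{i=1}^m w_i\delta_{x_i}$ with $w_i>0$. It represents the observations $Y_i=Af(x_i)+w_i^{-1/2}\xi_i$, with independent standard Gaussian $\xi_i$. For instance, $w_i$ may count the replicates at $x_i$.

As in [3], give $f=\sum_{k\le n}f_k\varphi_k$ a prior with independent coordinates $f_k\sim\mathcal N(0,s_k^2)$. The posterior is Gaussian with precision matrix
$$\big(s_k^{-2}\delta_{jk}+a_ja_k\langle\psi_j,\psi_k\rangle_\mu\big)_{j,k\le n},$$
where $\langle\cdot,\cdot\rangle_\mu$ is the inner product of $L^2(\mu)$. Put
$$\Delta_n(\mu):=\max_{j<k\le n}\frac{|\langle\psi_j,\psi_k\rangle_\mu|}{\|\psi_j\|_\mu\|\psi_k\|_\mu},$$
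with $\Delta_n(\mu):=1$ if one of the norms vanishes. Then $\Delta_n(\mu)=0$ precisely when the posterior is a product measure and the data inform every coordinate.

**Definition 2.3.** Let $m_L(n)$ be the least number of points in a design with $\Delta_n(\mu)=0$.

Liouville's substitution only moves the points and rescales the weights, so it preserves $m_L(n)$. By Richter's theorem [6], integration on a $d$-dimensional space of continuous functions is reproduced by a design with at most $d$ points. Applied to the products $\psi_j\psi_k$, this gives the upper bound in
$$n\le m_L(n)\le n(n+1)/2. \tag{2.2}$$
The lower bound is linear independence.

## 3. Main results

### 3.1. Rigidity

**Theorem 3.1 (Dichotomy).** *Under Assumption 2.1 the following are equivalent:*

*(i.) $L$ is trigonometric;*

*(ii.) $m_L(n)=n$ for every $n$;*

*(iii.) for some fixed $r$ and infinitely many $n$, there are designs $\mu_n$ with at most $n+r$ points such that $\Delta_n(\mu_n)=O(n^{-\infty})$.*

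*In particular, $m_L(n)-n\to\infty$ whenever $L$ is not trigonometric.*

Thus, in a rod of constant conductivity, any non-constant absorption or any Robin condition with $h\ne0$ rules out exact decoupling on $n+O(1)$ sensors for all large $n$. With the equal weights of [3], the conductivity is determined as well.

**Corollary 3.2 (Equal weights).** *Suppose that, for infinitely many $n$, (1.1) holds for some points $x_1,\dots,x_n\in[0,1]$. Then $p$ and $p_0$ are constant, and each boundary condition is Dirichlet or Neumann.*

These statements concern the product structure of the posterior. They do not assert that its contraction rate deteriorates when that structure is lost.

### 3.2. Generic operators

**Theorem 3.3 (Quadratic cost).** *Let $L$ be in normal form, with fixed boundary conditions. For all $q$ outside a meagre subset of $C^\infty[0,\pi]$,*
$$\frac{n(n-1)}4<m_L(n)\le\frac{n(n+1)}2\qquad\text{for every }n.$$

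So the eigenfunctions of a typical operator need as many points, in order of magnitude, as the worst possible system of functions.

## 4. Examples

The first three examples are in normal form.

**Example 4.1 (Sharpness of Theorem 3.1).** Take $q=2\cos x$ with Dirichlet conditions. The sine coefficients $u_j$ of $\psi_k$ satisfy $(j^2-\lambda_k)u_j=-u_{j-1}-u_{j+1}$, and $|\lambda_k-k^2|\le2$. For $k\le n<j$ we have $j^2-\lambda_k\ge n$, so induction gives $\sup_{l\ge j}|u_l|\le(2/n)^{j-n}$.

The first $m$ sines are orthonormal on the points $i\pi/(m+1)$, $1\le i\le m$, with weights $1/(m+1)$. For $m=n+r$ this design therefore has $\Delta_n\lesssim(2/n)^{r+1}$. Hence the constant $r$ in (iii.) cannot be replaced by any sequence $r_n\to\infty$, and $O(n^{-\infty})$ cannot be replaced by a power independent of $r$.

**Example 4.2 (Finitely many sample sizes).** Take $q=c\cos(2Mx)$ with $M=(n_0+1)!$, Dirichlet conditions and a small $c\ne0$. The closed span of $\{\sin jx: j\equiv\pm k \bmod 2M\}$ is invariant under $L$, and for $k\le n_0$ it contains $\psi_k$. On the grid $i\pi/(n+1)$, with $k\le n\le n_0$, the function $\psi_k$ is therefore a multiple of $\sin kx$. The multiple is nonzero for small $c$. Thus $m_L(n)=n$ for all $n\le n_0$.

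**Example 4.3 (Linear growth).** Take $q=0$ and $u'=hu$ at both ends, with the same $h\ne0$. The eigenfunctions are multiples of $e^{hx}$ and of $k\cos kx+h\sin kx$. The products of the first $n$ span a space of dimension at most $5n$, so $m_L(n)\le5n$, while $m_L(n)-n\to\infty$. Theorem 3.3 therefore does not extend to all non-trigonometric operators. We do not know whether any of them has $m_L(n)/n\to1$.

**Example 4.4 (Variable conductivity).** For $p=(1+x)^2$, $p_0=0$ and Dirichlet conditions,
$$\psi_k\propto(1+x)^{-1/2}\sin\big(k\pi\log_2(1+x)\big).$$
This operator is trigonometric, although by Corollary 3.2 it fails (1.1) for all large $n$. For $p=x(1-x)$ and $p_0=0$, the Legendre polynomials are eigenfunctions, and they are orthogonal on Gauss nodes. So positivity of $p$ at the ends cannot be dropped.

## 5. Proofs

Except in Section 5.2, $L$ is in normal form from now on. A function $F\in C^2[0,\pi]$ is *admissible* if $F=F'=0$ at every Dirichlet end.

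### 5.1. Proof of Theorem 3.1

The ratio $e_k/e_1$ is a polynomial of degree $k-1$ in $\cos x$. The $n$-point Gauss rule for the image of $e_1^2\,dx$ under $\cos$ therefore proves that (i.) implies (ii.). Clearly (ii.) implies (iii.).

Assume (iii.). After shifting $n$ and $r$ by one, we have designs $\mu=\mu_n$ with at most $n+r$ points and $\Delta_{n+1}(\mu)=O(n^{-\infty})$. All limits are taken along these $n$. Put $N=\kappa_n$ and $\varsigma=\cos2\vartheta\in\{\pm1\}$. Note that $2N$ is an integer, and that for $j,k\ge2$,
$$e_je_k=\cos(j-k)x+\varsigma\cos(\kappa_j+\kappa_k)x. \tag{5.1}$$

**Step 1: the design approximates Lebesgue measure.** Let $d_k=\|\psi_k\|_\mu^2$, and scale $\mu$ so that $\max_{k\le n}d_k=1$. For $f=\sum_{k\le n}f_k\psi_k$,
$$\|f\|_\mu^2=\sum_{k\le n}d_kf_k^2+O(n^{-\infty})\|f\|^2. \tag{5.2}$$
Hence Lemma 6.2 applies. In particular $d_{n+1}\lesssim1$.

Let $\Pi$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_n$. Fix a smooth admissible $F$. The only zeros of $\psi_1$ are simple zeros at the Dirichlet ends, so $f=F/\psi_1$ is smooth and vanishes at those ends. Since $\langle\psi_1,\Pi f\rangle_\mu=d_1\langle\psi_1,f\rangle+O(n^{-\infty})$, Lemma 6.2 gives
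$$\Big|\int F\,d\mu-d_1\langle F,1\rangle\Big|\lesssim\|f-\Pi f\|+n^{-2}\|(f-\Pi f)''\|+O(n^{-\infty}). \tag{5.3}$$
The right side tends to zero, because $\|L\Pi f\|=o(n^2)$. Taking $F=\psi_k^2$ shows that $d_k-d_1\to0$ for each fixed $k$.

For $3\le k\le n$, Lemma 6.1 and (5.1) give
$$\|\psi_k^2-\psi_{k-1}\psi_{k+1}-2\sin^2x\|_*\lesssim1/k.$$
Integrating against $\mu$ yields $d_k=d_1+O(1/k)+o(1)$, uniformly in $k$. Together these facts show that $\max_{k\le n}|d_k-1|\to0$. Rescale $\mu$ once more, so that $d_1=1$.

We transfer this to $E_n=\operatorname{span}(e_1,\dots,e_n)$. By Green's formula, $(\lambda_j-\kappa_k^2)\langle e_k,\psi_j\rangle$ is bounded uniformly in $j$ and $k$. For $k\le n$, the function $v_k=e_k-\Pi e_k$ thus has $\|v_k\|\lesssim1/n$. Moreover,
$$-v_k''=\kappa_k^2v_k+q\,\Pi e_k-\sum_{j\le n}(\lambda_j-\kappa_k^2)\langle e_k,\psi_j\rangle\psi_j$$
has norm $O(n)$, so $\|v_k\|_\mu\lesssim1/n$. By Cauchy–Schwarz, both norms of $f-\Pi f$ are $O(n^{-1/2})\|f\|$ for $f\in E_n$. With (5.2) we obtain
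$$\langle f,g\rangle_\mu=\langle f,g\rangle+o(1)\|f\|\|g\|\qquad\text{uniformly in }f,g\in E_n. \tag{5.4}$$

**Step 2: the limiting aliasing pattern is rational.** For $F\in C^2(\mathbb T)$, form $F^\circ$ from the even part of $F$ by subtracting $F(0)\cos^2(x/2)$ if $x=0$ is a Dirichlet end, and $F(\pi)\sin^2(x/2)$ if $x=\pi$ is one. Then $F^\circ$ is admissible. Define
$$\nu_n(F)=\int F^\circ d\mu-\langle F^\circ,1\rangle,\qquad \ell_n(F)=\nu_n(z^{2N}F).$$
By (5.3), $\nu_n(F)\to0$ for each fixed smooth $F$. By Lemma 6.2, the $\ell_n$ are uniformly bounded on $C^2(\mathbb T)$. Pass to a subsequence along which they converge pointwise to a functional $\ell$.

The numbers $\gamma_t=\ell(z^t)$ are real and bounded. By (5.1), for fixed integers $\alpha$ and $\beta$,
$$\langle e_{n+\alpha},e_{n+\beta}\rangle_\mu\to\delta_{\alpha\beta}+\varsigma\gamma_{\alpha+\beta}.$$
Hence (5.4) gives $\gamma_t=0$ for $t\le0$.

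For $\alpha\ge1$, the three-term recurrence expresses $e_{n+\alpha}$ through $e_n$ and $e_{n-1}$, with coefficients that are polynomials in $\cos x$ of degree at most $\alpha$. Moving these polynomials to the other factor and using (5.4), we find that $\langle e_{n+\alpha},f\rangle_\mu=o(1)\|f\|$ uniformly in $f\in E_{n-\alpha}$.

For fixed $R$, the Gram matrix of $e_1,\dots,e_{n+R}$ in $L^2(\mu)$ has rank at most $n+r$. Its leading $n\times n$ block is $I+o(1)$ in operator norm. The Schur complement of that block is therefore positive semidefinite, has rank at most $r$, and converges to the matrix
$$S_{\alpha\beta}=\delta_{\alpha\beta}+\varsigma\gamma_{\alpha+\beta}-\sum_{l\ge0}\gamma_{\alpha-l}\gamma_{\beta-l},\qquad1\le\alpha,\beta\le R.$$
Taking $R>r$ shows that $\gamma\neq0$. The inequalities $S_{\alpha\alpha}\ge0$ show that $\sum\gamma_t^2<\infty$. Finally,
$$\varsigma(\gamma_{\alpha+\beta+2}-\gamma_{\alpha+\beta})=S_{\alpha+1,\beta+1}-S_{\alpha\beta}+\gamma_{\alpha+1}\gamma_{\beta+1}$$
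is an infinite Hankel matrix of rank at most $2r+1$. Kronecker's theorem [13, Chapter 1] states that a Hankel matrix has finite rank exactly when its generating series is rational. Therefore
$$B(z)=\sum_{t\ge1}\gamma_tz^t$$
is a nonzero rational function without poles in the closed unit disc. (For polynomial quadrature, compare Peherstorfer's description of positive rules [14].)

The number $\ell(z^{-t}F)$ is the $t$-th Fourier coefficient of $F(z)B(1/z)$. Let $\eta_0$ be the numerator of $B(1/z)$, and put $\eta(z)=\eta_0(z)\eta_0(1/z)$. We shall use the following fact twice.

**(R)** *If $F\in C^2(\mathbb T)$ is even or odd, and $\ell(z^{-t}F)=0$ for all large $t$, then $\eta F$ is a Laurent polynomial.*

Indeed, the spectrum of $\eta F$ is bounded above, and by parity it is bounded below. Multiplying $\eta$ by a monomial, we assume from now on that it is a polynomial in $1/z$ with constant term $1$.

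**Step 3: the potential is rational.** Let $b(\kappa)$ be the amplitude in Lemma 6.1. For $j,k=n+O(1)$,
$$\psi_j\psi_k=\operatorname{Re}\big[z^{j-k}b(\kappa_j)\overline{b(\kappa_k)}\big]+\varsigma\operatorname{Re}\big[z^{\kappa_j+\kappa_k}b(\kappa_j)b(\kappa_k)\big]+O(N^{-4})$$
in the norm $\|\cdot\|_*$. Let $\nabla_\pm$ be the forward differences associated with $(j,k)\mapsto(j+1,k\pm1)$.

Fix $t\ge12$, and choose $j,k$ with $j+k=2n-t$ and $j-k\in\{1,2\}$. The function $\Phi=N^3\nabla_+^3\nabla_-^2(\psi_j\psi_k)$ involves only products with distinct indices at most $n$. Its Lebesgue integral is zero, and its $\mu$-integral is $O(n^{-\infty})$.

The operator $\nabla_+$ preserves $j-k$, so $\nabla_+^3$ reduces the first term above to $O(N^{-4})$. The operator $\nabla_-$ preserves $j+k$, and
$$\nabla_-^2\big[b(\kappa_j)b(\kappa_k)\big]=4b_1N^{-3}+O(N^{-4}).$$
Consequently
$$\big\|\Phi-4\varsigma\operatorname{Re}\big[z^{2N-t}(z^2-1)^3b_1\big]\big\|_*\lesssim1/N,$$
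and both functions are admissible.

Recall that $b_1=-\mathrm iQ$, and extend $Q$ from $(0,\pi)$ to an odd periodic function. Despite possible jumps, $(z-z^{-1})^3Q$ is an even $C^2$ function. The real part in the last display is the even part of the bracket. Lemma 6.2 therefore gives $\ell(z^{-t}(z^2-1)^3Q)=0$ for all $t\ge12$.

By (R), $Q$ agrees with a rational function of $z$ away from $z=\pm1$. This function is bounded on the circle, hence analytic there, and it is odd. So $Q(0)=Q(\pi)=0$. By Lemma 6.1, $h=0$ at every Robin end, and $q$ extends to an even rational function without poles on the circle.

Subtract a constant so that $q$ has mean zero. We suppose that $q\ne0$ and derive a contradiction.

**Step 4: expansion to all orders.** For $F\in C^\infty(\mathbb T)$, the function $F^\circ/\psi_1$ is now smooth on $\mathbb R$, odd about Dirichlet ends and even about Neumann ends. It lies in the domain of every power of $L$, so (5.3) improves to
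$$\nu_n(F)=O(n^{-\infty}). \tag{5.5}$$

Define smooth periodic functions $\sigma_j$ of mean zero by
$$2\mathrm i\sigma_1'=q,\qquad 2\mathrm i\sigma_{j+1}'=-\sigma_j''-\sum_{0<l<j}\sigma_l'\sigma_{j-l}'-c_j, \tag{5.6}$$
where the constant $c_j$ gives the right side mean zero. Introduce the formal series
$$\sigma(\kappa)=\sum_{j\ge1}\sigma_j\kappa^{-j},\qquad e^{\sigma(\kappa)}=\sum_{j\ge0}g_j\kappa^{-j},\qquad\chi_\kappa=e^{\mathrm i\kappa x+\sigma(\kappa)}.$$
Then $-\chi_\kappa''+q\chi_\kappa=(\kappa^2+\sum c_j\kappa^{-j})\chi_\kappa$. By induction, $\sigma_j$ and $g_j$ have the parity of $j$.

Truncate the series at a high order. The function $\chi_{\kappa_k}(x)+\varsigma\chi_{\kappa_k}(-x)$ then satisfies the boundary conditions exactly, and the differential equation up to an arbitrarily high power of $1/k$. It is close to a fixed nonzero multiple of $e_k$, and the eigenvalues of $L$ are separated. So it equals a multiple of $\psi_k$ up to an arbitrarily high power of $1/k$, first in $L^2$ and then, by the equation, in $C^2$.

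Multiply two such functions, with indices $n-\alpha$ and $n-\beta$ for fixed $0\le\alpha<\beta$, and apply $\nu_n$. The mixed terms are bounded combinations of fixed smooth functions, so (5.5) disposes of them. It follows that $\ell_n$, applied to a sufficiently long truncation of
$$P_{\alpha\beta}=z^{-\alpha-\beta}e^{\sigma(N-\alpha)+\sigma(N-\beta)},$$
is smaller than any prescribed power of $1/N$.

Put $D=\max(1,\deg q)$ and $\tau=N^{-1/D}$. Treat $\tau$ as a formal variable, and let $\mathbb K=\mathbb C((\tau))$ be the field of formal Laurent series. Let $\mathcal M$ be the $\mathbb K$-span of the $P_{\alpha\beta}$. The *leading coefficient* of a nonzero series is the coefficient of its lowest power of $\tau$. The leading coefficients of elements of $\mathcal M$, together with $0$, form a complex vector space $\mathcal F$.

By truncating and letting $n\to\infty$, we see that $\ell$ vanishes on $\mathcal F$. The substitution $N\mapsto N-1$ preserves leading coefficients and sends $z^{-2}P_{\alpha\beta}$ to $P_{\alpha+1,\beta+1}$. Thus $z^{-2}\mathcal F\subset\mathcal F$, and
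$$\ell(z^{-2j}F)=0\qquad(F\in\mathcal F,\ j\ge0). \tag{5.7}$$

Fix $t=\alpha+\beta$. The series $z^tP_{\alpha\beta}$ is symmetric in $(N-\alpha)^{-1}$ and $(N-\beta)^{-1}$. It is therefore a power series in their sum $s$ and their product, which equals $s/(2N-t)$. Hence
$$P_{\alpha\beta}=z^{-t}\sum_{j\ge0}s^j\big(g_j+O(\tau)\big),$$
with coefficients that depend on $\alpha$ and $\beta$ only through $t$. If $t\ge2j+1$, then $j+1$ distinct values $s\in\tau\mathbb C[[\tau]]$ are available. The corresponding divided difference is $z^{-t}g_j+O(\tau)$, so $z^{-t}g_j\in\mathcal F$. By (R),
$$\eta g_j\ \text{ is a Laurent polynomial for every }j. \tag{5.8}$$

In particular every $\sigma_j$ is rational. From (5.6),
$$2\mathrm i\sigma_1'=q,\qquad 8\mathrm i\sigma_3'+q''=q^2-\|q\|^2.$$
Since $d/dx=\mathrm iz\,d/dz$, the derivative of a rational function has no constant term in its expansion at $z=\infty$. If $q$ were finite there, we would get $q(\infty)=0$ and then $\|q\|^2=0$. So $q\sim cz^D$ at infinity, with $c\neq0$.

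**Step 5: a pole at infinity is impossible.** We show that $\mathcal F$ contains functions of arbitrarily large even degree and of arbitrarily large odd degree. They come from the complex turning points, where $cz^D\approx N^2$.

Expand all rational functions at infinity, and give the monomial $z^l\tau^i$ the *weight* $i-2l$. We work with double series in which both $i$ and the weight are bounded below. If $P$ has no terms of negative weight, write $[P]$ for its part of weight zero. This is a Laurent series in $\zeta=\tau^2z$ with finitely many negative powers.

By (5.6), $\deg\sigma_j\le D\lceil j/2\rceil$. So all terms of $\sigma(N)$ have weight at least $-D$, and each derivative in $N$ raises weights by $D$. The part $\sigma^0$ of weight $-D$ satisfies $2\mathrm iN(\sigma^0)'+((\sigma^0)')^2=cz^D$, that is,
$$z\partial_z\sigma^0=\sqrt{N^2-cz^D}-N.$$
Put $\rho=(1-c\zeta^D)^{1/2}$ and $W=\zeta\exp(\partial_N\sigma^0)=\zeta+O(\zeta^2)$. Then $\zeta\partial_\zeta\log W=1/\rho$, which integrates to $cW^D/4=(1-\rho)/(1+\rho)$. Since $\zeta=zN^{-2/D}$,
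$$G:=N\partial_N^2\sigma^0=-\frac2D\Big(\frac1\rho-1\Big)=-\frac4D\,\frac{cW^D}{4-cW^D}. \tag{5.9}$$
Thus $G$ is a rational function of $W$ with a pole at a nonzero point.

Let $\sigma_j^+$ be the polynomial part of $\sigma_j$, and put
$$U=\exp\Big(-2\sum_{j\ge1}\sigma_j^+N^{-j}\Big),\qquad\mathcal M'=\eta^2U\mathcal M.$$
By (5.8), the coefficient of each power of $\tau$ in an element of $\mathcal M'$ is a Laurent polynomial. The leading coefficients of $\mathcal M'$ make up $\eta^2\mathcal F$.

For $\alpha+\beta=t$, now put $s=(\beta-\alpha)^2/(4N)$. Taylor expansion about $N-t/2$ gives
$$\tau^{-2t}\eta^2UP_{\alpha\beta}=\zeta^{-t}\eta^2Ue^{2\sigma(N-t/2)}\exp\Big(\sum_{j\ge1}\frac{2s^jN^j}{(2j)!}\,\partial_N^{2j}\sigma(N-t/2)\Big).$$
The factor before the last exponential has no terms of negative weight, and its part of weight zero is $W^{-t}$. Inside that exponential, the coefficient of $s^j$ has weight at least $(j-1)D$. Therefore
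$$\tau^{-2t}\eta^2UP_{\alpha\beta}=\sum_{j\ge0}s^jC_{t,j},\qquad[C_{t,j}]=W^{-t}G^j/j!. \tag{5.10}$$

Fix a large integer $T$. Divided differences of order $T$ in (5.10) give, for each $t\ge2T+1$, an element $P\in\mathcal M'$ with $[P]=W^{-t}G^T$. As $t$ varies, the vectors of coefficients of $W^0,\dots,W^{T-1}$ in these series span $\mathbb C^T$. Otherwise $Y(1/W)G^T$ would be a Laurent polynomial for some nonzero polynomial $Y$ of degree less than $T$, and the pole of order $T$ in $G^T$ forbids this. Choose $P_1,\dots,P_T\in\mathcal M'$ whose vectors form a basis.

Next we remove negative powers of $z$. Let $M$ be the degree of $\eta^2$ as a polynomial in $1/z$; it does not depend on $T$. For $t\ge1$ put
$$R_t=\eta^2UP_{0t}=z^{-t}\eta^2+O(\tau).$$
By (5.10), $[\tau^{-2t}R_t]=W^{-t}$. The Laurent polynomials are the direct sum of $z^{-M}\mathbb C[z]$ and the span of the $z^{-t}\eta^2$, $t\ge1$. Dividing successively at each order of $\tau$, we can write every $P\in\mathcal M'$ uniquely as
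$$P=\sum_{t\ge1}\theta_tR_t+P^\sharp.$$
Here the orders in $\tau$ of $\theta_t\in\mathbb K$ tend to infinity, and $P^\sharp$ contains only powers $z^l$ with $l\ge-M$. The map $P\mapsto P^\sharp$ is $\mathbb K$-linear. Since $P^\sharp$ is a $\tau$-adic limit of elements of $\mathcal M'$, its leading coefficient lies in $\eta^2\mathcal F$.

Let $\mathcal X$ consist of those $P$ in the $\mathbb K$-span of $P_1,\dots,P_T$ for which $P^\sharp$ has no negative powers of $z$. This imposes $M$ linear conditions, so $\dim\mathcal X\ge T-M$.

Take a nonzero $P\in\mathcal X$, scaled so that the least order in $\tau$ of its coordinates is zero. Then $[P]$ has a nonzero coefficient at one of $W^0,\dots,W^{T-1}$. The lowest weights of the $\theta_tR_t$ tend to infinity, and none is negative. For otherwise the part of $P^\sharp$ of lowest weight would be a power of $\tau$ times a nontrivial finite combination of the $W^{-t}$, which contains a negative power of $z$.

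Hence $[P^\sharp]$ is a power series that differs from $[P]$ only by negative powers of $W$. It is nonzero, and its order $l_0$, in $W$ or equivalently in $\zeta$, is less than $T$. So $P^\sharp$ contains the monomial $z^{l_0}\tau^{2l_0}$, while each of its monomials $z^l\tau^i$ with $l\ge T$ has $i\ge2T$. The leading coefficient of $P^\sharp$ is therefore a polynomial of degree less than $T$.

In particular $P\mapsto P^\sharp$ is injective on $\mathcal X$. The leading coefficients of a finite-dimensional $\mathbb K$-space of series form a complex space of the same dimension: lifts of a basis of leading coefficients are independent, and they span by successive approximation. Thus $\eta^2\mathcal F$ contains polynomials of at least $T-M$ different degrees in $\{0,\dots,T-1\}$. Since $T$ is arbitrary and $\eta(\infty)=1$, the space $\mathcal F$ has elements of arbitrarily large degree of either parity.

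We can now choose $F\in\mathcal F$ such that $H(z)=F(z)B(1/z)$ has even, nonnegative degree. Then $H(z)+H(-z)$ has the same degree. But by (5.7) this rational function has only negative Fourier frequencies on the circle, so it vanishes at infinity. This contradiction proves that $q$ is constant, and hence (i.). ∎

### 5.2. Proof of Corollary 3.2

By Theorem 3.1, $L$ is trigonometric. So $\psi_k(x)=\pm\phi(x)^{1/2}e_k(y(x))$, where $y$ is Liouville's variable and $\phi=y'/\pi$ is a probability density proportional to $p^{-1/2}$.

By (1.1), the matrix $(n^{-1/2}\psi_k(x_i))_{i\le n,\,k<n}$ has orthonormal columns. Its rows have norm at most one:
$$\phi(x_i)\cdot\frac1n\sum_{k<n}e_k(y(x_i))^2\le1.$$
The average tends to $1$ locally uniformly in the interior, and by (5.3) the design points become dense. Hence $\phi\le1$, and so $\phi\equiv1$. Thus $p$ is constant, Liouville's substitution is a rescaling, and Definition 2.2 gives the remaining assertions. ∎

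### 5.3. Proof of Theorem 3.3

The upper bound is (2.2). The functions that are analytic on some subinterval form a meagre subset of $C^\infty[0,\pi]$ [15], so we may discard them.

Fix $n$ and $m\le n(n-1)/4$, and put $J=n(n-1)/2$. Delete any design points at Dirichlet ends, normalise the total weight, and fix which Robin ends belong to the design. The designs with $m$ points are then parametrised by $\omega$ in an open subset of $\mathbb R^d$, with $d\le2m-1<J$.

The map
$$\Gamma(q,\omega)=(\langle\psi_j,\psi_k\rangle_\mu)_{j<k\le n}\in\mathbb R^J$$
is continuously differentiable for $q\in C[0,\pi]$. In the direction $\dot q$, the derivative of $\psi_k$ is $-\mathcal R_k(\dot q\psi_k)$, where $\mathcal R_k$ is the reduced resolvent at $\lambda_k$. As is usual in inverse spectral theory [16], the gradients will be sums of products of solutions.

We claim that $\partial_q\Gamma$ is onto whenever $q$ is smooth and nowhere analytic and $\Delta_n(\mu)=0$. Let $(\theta_{jk})_{j<k}$ annihilate its range, and extend it to a symmetric matrix with zero diagonal. Put
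$$f_k=\sum_j\theta_{jk}\psi_j,\qquad u_k=\mathcal R_k(f_k\mu).$$
The annihilation condition reads $\sum_k\psi_ku_k=0$. Since $\langle f_k,\psi_k\rangle_\mu=0$, we have $(L-\lambda_k)u_k=f_k\mu$ in the weak sense. Thus $u_k$ solves the homogeneous equation on each interval free of design points. Lemma 6.3 gives $u_k=0$ on each such interval, so $f_k\mu=0$. Then $\theta_{jk}\|\psi_j\|_\mu^2=0$, which proves the claim.

Near such a pair $(q,\omega)$, choose a $J$-dimensional space $E\subset C^\infty[0,\pi]$ on which $\partial_q\Gamma$ is bijective, and a closed complement $E'$ in $C[0,\pi]$. By the implicit function theorem, the zeros of $\Gamma$ are locally given by $q=\tilde q+\Psi(\tilde q,\omega)$. Here $\Psi$ is an $E$-valued $C^1$ map, $\tilde q$ ranges over a closed ball in $E'$, and $\omega$ ranges over a compact ball.

The set of these $q$ is closed. Because $d<J$, it meets each translate of $E$ in a Lebesgue null set. Its intersection with $C^\infty[0,\pi]$ is therefore nowhere dense. By separability, countably many such neighbourhoods cover all the pairs in question. A union over $n$, $m$ and the choices of ends completes the proof. ∎

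## 6. Auxiliary lemmas

The first lemma is the classical Liouville–Green expansion; see [17, Chapter 1]. It results from inserting the expansion of $\sqrt{\lambda_k}$ into that of the solution satisfying the left boundary condition, and normalising.

**Lemma 6.1.** *We have $\lambda_k=\kappa_k^2+O(1)$. There are $b_1,b_2,b_3\in C^\infty[0,\pi]$ such that, with $b(\kappa)=1+\sum_{j=1}^3b_j\kappa^{-j}$ and suitable signs of the $\psi_k$,*
$$\psi_k=\sqrt2\operatorname{Re}\big[e^{\mathrm i(\kappa_kx-\vartheta)}b(\kappa_k)\big]+O(k^{-4}).$$
*For $s\le2$, the $s$-th derivative of the remainder is $O(k^{s-4})$ uniformly in $x$. Moreover $b_1=-\mathrm iQ$, where $Q$ is real, $q-2Q'$ is constant, $Q=0$ at a Dirichlet end, and $Q=h$ at a Robin end.*

The description of $Q$ is read off by substituting $\cos(\kappa_kx-\vartheta-Q/\kappa_k)$ into the equation and the boundary conditions. The next lemma is an inequality of Plancherel–Pólya type.

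**Lemma 6.2.** *Let $n$ be large, and suppose that $\|f\|_\mu\le2\|f\|$ on the span of $\psi_1,\dots,\psi_n$. Then*
$$\Big|\int F\,d\mu\Big|\lesssim\|F\|_*,\qquad\|f\|_\mu\lesssim\|f\|+n^{-2}\|f''\|$$
*for every admissible $F$, and every $f\in C^2[0,\pi]$ that vanishes at the Dirichlet ends.*

*Proof.* Let $\phi_n(x)$ be the minimum of $1$ and $n$ times the distance from $x$ to the Dirichlet ends, with $\phi_n=1$ if there are none. We first show that
$$\int_I\phi_n^2\,d\mu\lesssim1/n\qquad\text{for intervals $I$ of length at most }1/n. \tag{6.1}$$

Put $K(x,y)=\sum_{k\le n}\psi_k(x)\psi_k(y)$. If $\phi_n(x)=1$, then $K(x,x)=\sum_{k\le n}e_k(x)^2+O(\log n)$ is of exact order $n$, and $|\partial_yK|\lesssim n^2$. So $K(x,y)\gtrsim n$ for $|y-x|\le c/n$, with a small constant $c$. Since $\|K(x,\cdot)\|_\mu^2\lesssim n$, this neighbourhood has mass $O(1/n)$.

If $0$ is a Dirichlet end, then $\sum_{k\le n}\psi_k(y)\gtrsim n^2y$ on $[0,1/n]$, and this sum has squared norm $n$. That gives (6.1) on $[0,1/n]$. The other end is symmetric, so (6.1) holds.

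The first assertion now follows from $|F|\le\|F\|_*\phi_n^2$. For the second, partition $[0,\pi]$ into intervals with lengths in $[1/(2n),1/n]$, the outer two of length $1/n$. On each interval $I$, Sobolev's inequality gives
$$f^2\le\phi_n^2\sup_I\big(|f|+|f'|/n\big)^2\lesssim n\phi_n^2\int_I\big(f^2+n^{-4}(f'')^2\big)\,dx.$$
Integrate against $\mu$ and sum over $I$. ∎

The last lemma adapts the familiar link between relations among products of solutions and Neumann's integrable system; see [18].

**Lemma 6.3.** *Let $q$ be smooth and not analytic on an open interval $I$. If $-u_k''+qu_k=\lambda_ku_k$ and $\sum_{k\le n}\psi_ku_k=0$ on $I$, then every $u_k$ vanishes on $I$.*

*Proof.* Put $\Sigma_s=\sum_k\lambda_k^s\psi_ku_k$. The third-order equation for products of solutions gives
$$4\Sigma_{s+1}'=-\Sigma_s'''+4q\Sigma_s'+2q'\Sigma_s.$$
Suppose that some $u_k$ is not identically zero. By Vandermonde's determinant, there is a first $s\ge1$ with $\Sigma_s\not\equiv0$. The display shows that $\Sigma_s$ is a constant $c\ne0$. Differentiating it twice gives
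$$cq=\sum_k\lambda_k^s(\lambda_k\psi_ku_k-\psi_k'u_k').$$
Substituted into the equations for $\psi_k$ and $u_k$, this yields an autonomous polynomial system of differential equations. Its solutions are analytic, so $q$ is analytic on $I$, a contradiction. ∎

## References

[1] B. T. Knapik, A. W. van der Vaart, J. H. van Zanten, Bayesian inverse problems with Gaussian priors, Ann. Statist. 39 (2011) 2626–2657.

[2] B. T. Knapik, A. W. van der Vaart, J. H. van Zanten, Bayesian recovery of the initial condition for the heat equation, Comm. Statist. Theory Methods 42 (2013) 1294–1313.

[3] S. Gugushvili, A. W. van der Vaart, D. Yan, Bayesian inverse problems with partial observations, arXiv:1802.08993, 2018.

[4] G. Strang, The discrete cosine transform, SIAM Rev. 41 (1999) 135–147.

[5] R. G. Littlejohn, M. Cargo, T. Carrington, K. A. Mitchell, B. Poirier, A general framework for discrete variable representation basis sets, J. Chem. Phys. 116 (2002) 8691–8703.

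[6] H. Richter, Parameterfreie Abschätzung und Realisierung von Erwartungswerten, Bl. Deutsch. Ges. Versicherungsmath. 3 (1957) 147–162.

[7] F. Dai, A. Prymak, V. N. Temlyakov, S. Yu. Tikhonov, Integral norm discretization and related problems, Russian Math. Surveys 74 (2019) 579–630.

[8] S. Bochner, Über Sturm-Liouvillesche Polynomsysteme, Math. Z. 29 (1929) 730–736.

[9] W. Gautschi, Advances in Chebyshev quadrature, in: Numerical Analysis, Lecture Notes in Math. 506, Springer, 1976, 100–121.

[10] D. Yan, Bayesian Inference for Gaussian Models: Inverse Problems and Evolution Equations, PhD thesis, Leiden University, 2020.

[11] G. Koers, B. Szabó, A. W. van der Vaart, Linear methods for non-linear inverse problems, arXiv:2411.19797, 2024.

[12] V. Ambarzumian, Über eine Frage der Eigenwerttheorie, Z. Phys. 53 (1929) 690–695.

[13] V. V. Peller, Hankel Operators and Their Applications, Springer, 2003.

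[14] F. Peherstorfer, Characterization of positive quadrature formulas, SIAM J. Math. Anal. 12 (1981) 935–942.

[15] D. Morgenstern, Unendlich oft differenzierbare nicht-analytische Funktionen, Math. Nachr. 12 (1954) 74.

[16] J. Pöschel, E. Trubowitz, Inverse Spectral Theory, Academic Press, 1987.

[17] V. A. Marchenko, Sturm–Liouville Operators and Applications, Birkhäuser, 1986.

[18] J. Moser, Integrable Hamiltonian Systems and Spectral Theory, Lezioni Fermiane, Pisa, 1981.
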